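# How Accurate Must a Pre-trained Gaussian Process Be for Bayesian Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is often run with a Gaussian process (GP) prior that was pre-trained on related tasks. Such a prior is never exact, and we determine how much its error costs. Let $m$ be the whitened error of the mean, and let $s_1\ge s_2\ge\cdots$ be the singular values of the whitened error of the covariance. We measure excess simple regret after $T$ evaluations against the Bayes-optimal policy for the true prior, relative to the scale of the problem. For $|m|+s_1\le 1/4$, we prove that its minimax value is

$$\min\Big\{1,\ |m|+s_1+\sum_{j\le T}s_j^2\Big\}$$

up to universal constants. The sum is, up to a constant factor, the covariance part of the KL divergence in the $T$ worst directions. The upper bound holds for all kernels and does not depend on the size of the domain. When it is small, it is attained by planning with the frozen pre-trained prior. The lower bound holds for every error spectrum and every policy, so a small KL loss is necessary as well as sufficient. We also show that a prior can be correct to any prescribed relative accuracy in every direction and still be useless for optimization.

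## 1. Introduction

Bayesian optimization (BO) is a standard tool for tuning expensive systems (Snoek et al., 2012), and its success depends on the prior. Wang et al. (2024) proposed HyperBO, which obtains the prior from data. A Gaussian process (GP) is fitted to related tasks by minimizing an estimate of its KL divergence from the ground truth. The fitted GP is then frozen and handed to the optimizer.

Their analysis treats one estimator, the sample mean and covariance of fully observed training functions. Their discussion (§8.3) raises three broader questions. What does a bound on the loss imply about posterior predictions? Which conditions are necessary for small regret? Would another divergence suit BO better than KL?

There is good reason to suspect that KL asks for too much. A 1% error in the amplitude of a Matérn kernel already makes it infinite on a continuous domain. Yet for regression at fixed inputs, a covariance with 1% relative error in every direction gives predictions that are accurate to about 1% of a posterior standard deviation. One might therefore expect a carefully designed optimizer to need only small relative error.

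We show that this is false, and we identify the quantity that governs the regret. Our contributions are:

1. **A regret bound for any pre-trained GP and acquisition strategy** (Theorem 5). For the Bayes-optimal strategy, the cost is the mean error, plus the spectral error, plus a term *linear* in the truncated KL divergence. The usual change of measure gives the square root of the divergence.
2. **A matching lower bound** for every horizon and error spectrum (Theorem 7). It applies to all policies, including those that refit the prior during optimization.
3. **Complete failure under arbitrarily small relative error** (Theorem 8). An optimizer that knows the true prior has almost no regret. One that knows only the pre-trained prior gains almost nothing from its evaluations, even with any fixed multiple of the budget.
4. **A sharp bound on posterior predictions** at adaptively chosen inputs (Theorem 4).

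We review related work in §2 and formulate the problem in §3. Upper bounds are in §4 and lower bounds in §5. We discuss limitations in §6 and conclude in §7. The appendices contain the proofs.

## 2. Literature Review

Learning a GP prior from related tasks was developed by Wang et al. (2018), Perrone et al. (2018), Wistuba and Grabocka (2021) and Wang et al. (2024). The guarantees of Wang et al. (2018, 2024) rest on the sampling distribution of particular estimators and concern particular acquisition functions. We allow the prior to come from any procedure, and we compare with the best policy for the ground truth.

The closest work is that of Simchowitz et al. (2021). They bound the effect of a wrong prior on Thompson sampling and related algorithms by the total variation distance between the priors, with matching examples for those algorithms. Kveton et al. (2021) treat Gaussian bandits with a wrong prior mean. Rimon et al. (2022) bound the suboptimality of a plug-in Bayes-optimal policy by the error of an estimated density. Between nearby Gaussians, total variation is of order $\sqrt{\mathrm{KL}}$, which can be quadratically larger than our bound. These results also leave open whether a better algorithm could tolerate a large divergence.

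Other work on misspecified BO expands the function class over time (Berkenkamp et al., 2019) or assumes a uniform approximation error (Bogunovic and Krause, 2021; Maran and Szepesvári, 2026). H. Wang (2026) analyzes GP-UCB with estimated Matérn parameters, including the sensitivity of its posterior. These papers study convergence rates and do not compare with the Bayes-optimal policy.

For fixed inputs, prediction with a wrong covariance is well understood (Cleveland, 1971; Stein, 1988). Kirchner and Bolin (2022) give necessary and sufficient conditions for asymptotic optimality, and these are strictly weaker than finite KL divergence. Adaptive inputs can amplify small biases of linear predictors, as shown by Hamidi and Bayati (2020) and Lattimore (2023). We use the same mechanism. Our additional task is to prove that an optimizer cannot avoid it, although it is free to choose its inputs.

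## 3. Problem Formulation

We maximize a function $f$ on a finite domain $\mathfrak X$. A *policy* adaptively selects $x_1,\dots,x_T$, observes noisy values $y_1,\dots,y_T$, and recommends an input $\hat x$. It may be randomized.

**Assumption 1.** Under the ground truth $P$, $f\sim\mathcal{GP}(\mu^*,k^*)$ and the observation noise is i.i.d. $\mathcal N(0,\sigma_*^2)$, independent of $f$. The pre-trained model $Q$ has the same form, with parameters $\hat\mu,\hat k,\hat\sigma^2$.

**Assumption 2.** $P$ is absolutely continuous with respect to $Q$. This is automatic if $\hat k$ is positive definite and $\hat\sigma>0$, provided the same holds for $k^*$ and $\sigma_*$.

*Metrics.* The Bayes simple regret and the *excess regret* of a policy $\pi$ are

$$R_P(\pi)=\mathbb E_P\Big[\max_x f(x)-f(\hat x)\Big],\qquad \mathcal E_P(\pi)=R_P(\pi)-\min_{\pi'}R_P(\pi').$$

The minimum is over policies with $T$ evaluations. We write $\pi_Q$ for a Bayes-optimal policy under $Q$, which exists by backward induction. The scale of the problem is

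$$w=\mathbb E_Q\max_x\big\{\hat\mu(x)+2(f(x)-\hat\mu(x))\big\}-\max_x\hat\mu(x).$$

This is the regret of making no evaluation when the amplitude of $Q$ is doubled. It is at most $2\,\mathbb E_Q\max_x(f-\hat\mu)(x)$. We exclude the trivial case $w=0$.

*Notations of errors.* Choose vectors $\phi(x)$ with $\langle\phi(x),\phi(x')\rangle=\hat k(x,x')$. Choose orthonormal vectors $n_1,\dots,n_T$ orthogonal to them, which are dropped if $\hat\sigma=0$. In the span of all these vectors there is a random $\theta$ such that

$$f(x)=\hat\mu(x)+\langle\theta,\phi(x)\rangle,\qquad y_t=\hat\mu(x_t)+\langle\theta,q_t\rangle,\qquad q_t=\phi(x_t)+\hat\sigma n_t .$$

Its law is $\mathcal N(0,I)$ under $Q$ and $\mathcal N(m,I+\Delta)$ under $P$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Delta$, padded with zeros. Define

$$\rho=|m|+s_1,\qquad \kappa_T=\max_{x_1,\dots,x_T}\|\Delta\Pi\|_F^2,$$

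where $|\cdot|$ is the Euclidean norm and $\Pi$ projects onto the span of $q_1,\dots,q_T$. Thus $\rho$ measures the worst error in one direction, and $\kappa_T$ measures the squared error that $T$ evaluations can accumulate.

Let $\gamma_T=\max\frac12\log\det(I+\hat\sigma^{-2}\hat K)$ be the maximum information gain, where $\hat K$ ranges over Gram matrices of $T$ inputs (Srinivas et al., 2010).

**Proposition 3.** *We have $\kappa_T\le\sum_{j\le T}s_j^2$. If $\sigma_*=\hat\sigma>0$, then also $\kappa_T\le 2s_1^2\gamma_T$.*

*Remarks.* If $\delta_j$ are the eigenvalues of $\Delta$, then

$$D_{\mathrm{KL}}(P,Q)=\tfrac12|m|^2+\tfrac12\sum_j\big(\delta_j-\log(1+\delta_j)\big).$$

For $s_1\le1/4$, the last term lies between $\frac15\sum_j s_j^2$ and $\frac13\sum_js_j^2$. The HyperBO loss is this divergence with the noise folded into the kernel. In our constructions, $\theta$ may live in a space larger than the span above. Projecting onto the span can only decrease $|m|$ and each $s_j$.

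Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 4. Bayesian Optimization with an Inexact Prior

### 4.1 Bounding Posterior Predictions at Adaptive Inputs

Let $\hat\mu_t,\hat k_t$ and $\mu_t^*,k_t^*$ be the posterior means and variances of $f$ under $Q$ and $P$, given the same $t$ observations.

**Theorem 4.** *Assume $s_1<1$. For every policy and every $t\le T$,*

$$(1-s_1)\hat k_t(x)\le k_t^*(x)\le(1+s_1)\hat k_t(x)\quad\text{for all }x,$$

*and, with the convention $0/0=0$,*

$$\mathbb E_P\max_x\frac{(\hat\mu_t(x)-\mu^*_t(x))^2}{\hat k_t(x)}\le|m|^2+\frac{\kappa_T}{1-s_1}.$$

The proof is in Appendix A. It also shows that if $m=0$ and the design and $x$ are fixed in advance, the expected ratio is at most $s_1^2/(1-s_1)$. The term $\kappa_T$ is thus the price of choosing inputs after seeing data.

### 4.2 Regret Bounds

**Theorem 5.** *Assume $\rho+\kappa_T\le2^{-10}$. Let $\pi$ use any acquisition strategy and recommend a maximizer of $\hat\mu_T$. Then*

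$$\mathcal E_P(\pi)\le\mathcal E_Q(\pi)+C\sqrt{w\,\kappa_T\,\mathcal E_Q(\pi)}+Cw(\rho+\kappa_T).$$

*In particular,*

$$\mathcal E_P(\pi_Q)\le Cw\Big(|m|+s_1+\sum_{j\le T}s_j^2\Big).$$

The proof, in Appendix B, combines two facts. First, the *optimal* value moves by only $O(w\rho)$ when the prior changes, whatever the horizon. Second, the value of a *fixed* policy is affine in the error of the prior, up to a remainder of order $w(\rho^2+\kappa_T)$. A nearly optimal policy therefore cannot lose much to first order. If it did, reversing the error would make it better than optimal.

### 4.3 Case Study: Stationary Kernels

Suppose that $k^*$ and $\hat k$ are stationary, and that the ratio of their spectral densities lies in $[1-\epsilon,1+\epsilon]$. Then $s_1\le\epsilon$ on every finite domain when the noise variances agree. Proposition 3 and Theorem 5 give the following.

**Corollary 6.** *If also $\mu^*=\hat\mu$, $\sigma_*=\hat\sigma>0$ and $\epsilon+2\epsilon^2\gamma_T\le2^{-10}$, then $\mathcal E_P(\pi_Q)\le Cw(\epsilon+\epsilon^2\gamma_T)$.*

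This covers Matérn kernels with the correct smoothness and slightly wrong amplitude and lengthscale. The bound holds on arbitrarily fine grids, where the full KL divergence may tend to infinity.

## 5. Necessary Conditions for Small Regret

### 5.1 Understanding the Accumulated Error with a Synthetic Example

Let $u,v\in\mathbb R^n$ be independent standard normal vectors under $Q$. Under $P$, let $v=W+\epsilon u$, where $W$ is standard normal and independent of $u$, and $0<\epsilon\le1/8$. The function values are the coordinates $u_i$ and the sums $\langle a,v\rangle/\sqrt n$ for $a\in\{\pm1\}^n$. There is no noise. Here $s_1\le2\epsilon$ and $\kappa_n\le4n\epsilon^2$.

After observing $u$, the pre-trained GP predicts $0$ with variance $1$ at every $a$. The correct prediction is $\epsilon\langle a,u\rangle/\sqrt n$. For fixed $a$ its mean square is $\epsilon^2$. For $a=\operatorname{sign}(u)$ its mean square is at least $(2/\pi)n\epsilon^2$. Hence Theorem 4 is sharp up to a constant.

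This does not yet bound regret from below, because a cautious optimizer could avoid inputs aligned with its data. In the constructions that follow, avoiding them is itself costly.

### 5.2 The Minimax Excess Regret

Fix $\bar m\ge0$ and a nonincreasing nonnegative sequence $\bar s$. Let $\mathcal P_Q$ be the set of ground truths with $|m|\le\bar m$ and $s_j\le\bar s_j$ for all $j$. Define

$$\mathcal M_T(\bar m,\bar s)=\sup_{\mathfrak X,\,Q}\ \inf_\pi\ \sup_{P\in\mathcal P_Q}\frac{\mathcal E_P(\pi)}{w}.$$

The policy may depend on $Q$, $\bar m$ and $\bar s$.

**Theorem 7.** *For all $T\ge1$ and all $\bar m,\bar s$ with $\bar m+\bar s_1\le1/4$,*

$$c\min\Big\{1,\ \bar m+\bar s_1+\sum_{j\le T}\bar s_j^2\Big\}\le\mathcal M_T(\bar m,\bar s)\le C\min\Big\{1,\ \bar m+\bar s_1+\sum_{j\le T}\bar s_j^2\Big\}.$$

*The lower bound holds even if the noise variance is known exactly.*

The proof is in Appendix C.2. The theorem supports two design choices of HyperBO.

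The first is the loss. We have $\sup_T\mathcal M_T\to0$ if and only if $\bar m^2+\sum_j\bar s_j^2\to0$. So a bound on the error spectrum certifies BO at all horizons exactly when it forces the KL divergence to be small. For example, no bound on a Schatten $p$-norm of $\Delta$ with $p>2$ is enough.

The second is freezing the prior. In the regime of Theorem 5, $\pi_Q$ is minimax optimal up to a constant. Refitting the GP on the test function cannot improve the order of its worst-case guarantee.

### 5.3 A Nearly Exact Prior Can Be Useless

Theorem 7 shows that a constant fraction of the scale can be lost. In fact, essentially all the benefit of optimization can be lost, and a constant factor more evaluations does not recover it.

**Theorem 8.** *For every $\epsilon\in(0,1)$ and integer $K\ge1$, there are a horizon $T$, a finite domain, a pre-trained model $Q$ and a family $\mathcal P$ of ground truths with the following properties.*

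1. *Every $P\in\mathcal P$ has $\mu^*=\hat\mu$, $\sigma_*=\hat\sigma$ and $(1-\epsilon)\hat k\preceq k^*\preceq(1+\epsilon)\hat k$ in the positive semidefinite order.*
2. *Under every $P\in\mathcal P$, recommending a maximizer of $\hat\mu$ without any evaluation has regret at most $1+\epsilon$.*
3. *Under every $P\in\mathcal P$, the Bayes-optimal policy with $T$ evaluations has regret at most $\epsilon$.*
4. *Every policy with $KT$ evaluations has regret at least $1-\epsilon$ under some $P\in\mathcal P$.*

The proof, in Appendix C.3, averages many tree searches that share their evaluations. An optimizer that knows $P$ advances in all the trees at once. Without this knowledge, progress in one tree creates a large unknown bias in the measurements of all earlier trees, by the mechanism of §5.1.

## 6. Discussion

*Scope.* Our bounds are additive at the scale $w$, and they do not compare two regrets that both tend to zero. The lower bounds are worst cases over pre-trained models. They use very large domains, which contain informative inputs of low mean and high variance. A particular kernel may tolerate more error. As in HyperBO, the optimizer receives the pre-trained GP but not the training data, and access to those data may help.

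*Open problems.* Theorem 8 excludes compensating for a large KL divergence by a constant factor in the budget. We do not know whether a factor growing like a power of $\log T$ suffices when the relative error is small. We also do not know whether the term $\epsilon^2\gamma_T$ in Corollary 6 is necessary for Matérn kernels.

## 7. Conclusion

We characterized, up to universal constants, the regret caused by an inexact Gaussian prior. Small relative error suffices for prediction at fixed inputs and for preserving the optimal value. Attaining that value also requires control of the KL divergence in the $T$ worst directions. When these errors are small, planning with the frozen pre-trained prior is minimax optimal.

## Appendix A. Proofs for Proposition 3 and Theorem 4

In all appendices we condition on the internal randomness of a policy. We repeatedly use the following standard fact. Suppose a Gaussian vector is measured by adaptively chosen linear functionals. Then its posterior, and the density of the measurements, are given by the same formulas as if the realized functionals had been fixed in advance.

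*Proof of Proposition 3.* Since $\Pi$ has rank at most $T$, $\operatorname{tr}(\Delta^2\Pi)$ is at most the sum of the $T$ largest eigenvalues of $\Delta^2$.

If $\sigma_*=\hat\sigma$, then $\Delta n_t=0$ for all $t$. Hence $\Delta^2\preceq s_1^2J$, where $J$ projects onto the span of the $\phi(x)$. Finally,

$$\operatorname{tr}(J\Pi)=\operatorname{tr}\big[\hat K(\hat K+\hat\sigma^2I)^{-1}\big]\le\log\det(I+\hat\sigma^{-2}\hat K)\le2\gamma_T.\qquad\blacksquare$$

*Proof of Theorem 4.* Let $\Pi$ project onto the span of $q_1,\dots,q_t$, and let $\Sigma=I+\Delta$. The variance $k_t^*(x)$ is the minimum of $(\phi(x)-u)^\top\Sigma(\phi(x)-u)$ over $u$ in this span. The same minimum with $I$ in place of $\Sigma$ is $\hat k_t(x)=|(I-\Pi)\phi(x)|^2$. This proves the first claim.

Let $H=(\Pi\Sigma\Pi)^+\preceq\Pi/(1-s_1)$ and $b=H(\theta-m)$. Under $P$, the posterior of $\theta$ has mean $m+\Sigma b$ and covariance $\Sigma-\Sigma H\Sigma$. The laws of total expectation and total covariance give $\mathbb E_Pb=0$ and $\mathbb E_Pbb^\top=\mathbb E_PH$.

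Under $Q$, the posterior mean is $\Pi\theta$. Since $\Pi(m+\Sigma b)=\Pi\theta$ and $\Pi b=b$, the two means differ by $(I-\Pi)(m+\Delta b)$. Therefore

$$\mu_t^*(x)-\hat\mu_t(x)=\langle m+\Delta b,\ (I-\Pi)\phi(x)\rangle .$$

By Cauchy–Schwarz, the expected maximum in the theorem is at most

$$\mathbb E_P|m+\Delta b|^2=|m|^2+\mathbb E_P\operatorname{tr}(\Delta H\Delta)\le|m|^2+\frac{\kappa_T}{1-s_1}.$$

If $m=0$ and $\Pi$ and $x$ are fixed, the same identity bounds the expected ratio by $\|\Delta H\Delta\|\le s_1^2/(1-s_1)$. $\blacksquare$

## Appendix B. Proof for Theorem 5

Our plan is to bound the rewards in terms of $w$ (Lemma 9), compare optimal values (Lemma 10), and expand the value of a fixed policy (Lemma 11).

Fix a maximizer $x_0$ of $\hat\mu$. Put $\psi(x)=\phi(x)-\phi(x_0)$ and $d(x)=\hat\mu(x_0)-\hat\mu(x)\ge0$. Define

$$Z=f(\hat x)-f(x_0)=\langle\theta,\psi(\hat x)\rangle-d(\hat x),\qquad F(\theta)=\max_x\{\langle\theta,\psi(x)\rangle-d(x)\}.$$

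The function $F$ is convex and nonnegative, $F(0)=0$, and $w=\mathbb E_QF(2\theta)$. For a Gaussian law $P'$ of $\theta$, let $V_{P'}(\pi)=\mathbb E_{P'}Z$ and $V^*_{P'}=\max_\pi V_{P'}(\pi)\ge0$. Then $\mathcal E_{P'}(\pi)=V^*_{P'}-V_{P'}(\pi)$.

**Lemma 9.** *(a) If $\eta\sim\mathcal N(b,\Sigma)$ with $|b|\le3/8$ and $\|\Sigma\|\le9/4$, then $\mathbb EF(\eta)\le2w$. (b) $\mathbb E_QF(\theta)^2\le Cw^2$.*

*Proof.* (a) For a unit vector $e$, we have $\mathbb E_Q[2\theta\mid\langle\theta,e\rangle\ge0]=2\sqrt{2/\pi}\,e$. By Jensen's inequality, $F$ is at most $2w$ at this point. Since $F$ is nondecreasing along rays from the origin, $F(v)\le2w$ whenever $|v|\le3/2$.

Next, $2\theta$ is distributed as $\frac43(\eta-b)$ plus an independent centered Gaussian. So $\mathbb EF(\frac43(\eta-b))\le w$. Convexity now gives $\mathbb EF(\eta)\le\frac34w+\frac14F(4b)\le2w$.

(b) We use a dilation argument in the manner of Landau and Shepp (1970). Let $\Phi$ be the standard normal distribution function. For $u>2w$, define $z>0$ by $\Phi(z)=1-w/u$. By Markov's inequality, the closed convex set $A=\{\theta:F(2\theta)\le u\}$ has probability at least $\Phi(z)$. It contains the centered ball of radius $z$, since otherwise it would lie in a half-space of probability less than $\Phi(z)$.

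Hence $\{F\le u\}=2A=A+A$ contains the $z$-neighborhood of $A$. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of probability at least $\Phi(z)$ has probability at least $\Phi(z+r)$. Thus

$$Q(F>u)\le1-\Phi(2z)\le C(1-\Phi(z))^3=C(w/u)^3 .$$

Integrating against $2u\,du$ proves (b). $\blacksquare$

The next proof simulates one experiment from another by adding noise, as in Blackwell (1953).

**Lemma 10.** *Let $P_i=\mathcal N(m_i,\Sigma_i)$ satisfy $|m_i|+\|\Sigma_i-I\|\le r\le1/4$ for $i=0,1$. Then $|V^*_{P_0}-V^*_{P_1}|\le Crw$.*

*Proof.* Assume $r>0$ and set $\alpha^2=(1-r)/(1+r)$, so that $\alpha^2\Sigma_0\preceq\Sigma_1$. Under $P_0$, let the policy draw an independent $\zeta\sim\mathcal N(0,\Sigma_1-\alpha^2\Sigma_0)$. Then

$$\theta'=m_1+\alpha(\theta-m_0)+\zeta$$

has law $P_1$, and $\langle\theta',q_t\rangle$ can be computed from $\langle\theta,q_t\rangle$. Run a deterministic $P_1$-optimal policy on $\theta'$, and let $\hat x$ be its recommendation.

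Since $\hat x$ is a function of $\theta'$, this simulation has value $V^*_{P_1}-\mathbb E\langle h,\psi(\hat x)\rangle$ under $P_0$, where

$$h=\theta'-\mathbb E[\theta\mid\theta']=m_1-m_0+(I-\alpha\Sigma_0\Sigma_1^{-1})(\theta'-m_1).$$

Here $|m_1-m_0|\le2r$ and $\|I-\alpha\Sigma_0\Sigma_1^{-1}\|\le Cr$. If $\lambda$ is a sufficiently large universal multiple of $r$, Lemma 9(a) therefore applies to $\theta'+h/\lambda$. Consequently,

$$V^*_{P_1}+\lambda^{-1}\mathbb E\langle h,\psi(\hat x)\rangle\le\mathbb EF(\theta'+h/\lambda)\le2w .$$

As $V^*_{P_1}\ge0$, we get $\mathbb E\langle h,\psi(\hat x)\rangle\le2\lambda w$. So $V^*_{P_0}\ge V^*_{P_1}-Crw$. The reverse inequality follows by symmetry. $\blacksquare$

Let $V_\lambda$ denote values under $\mathcal N(\lambda m,I+\lambda\Delta)$. Thus $\lambda=0$ gives $Q$ and $\lambda=1$ gives $P$. Put $\omega=|m|^2+s_1^2+\kappa_T$. We may assume $\omega>0$, since otherwise $P=Q$.

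**Lemma 11.** *If $\pi$ recommends a maximizer of $\hat\mu_T$, there is a number $\beta$ such that*

$$|V_\lambda(\pi)-V_0(\pi)-\lambda\beta|\le Cw\lambda^2\omega\qquad\text{whenever }|\lambda|\sqrt\omega\le1/32 .$$

*Proof.* Under $Q$ and given the observations, $Z$ is Gaussian with nonnegative mean. Also $Z\le F(\theta)$. Lemma 9(b) gives $\mathbb E_QZ^2\le2\mathbb E_QZ_+^2\le Cw^2$.

*The likelihood ratio.* Append the measurement $q_{T+1}=\psi(\hat x)$, so that $Z$ is a function of the measurements. Let $e_1,\dots,e_{T+1}$ be the Gram–Schmidt vectors of $q_1,\dots,q_{T+1}$, with $e_t=0$ if $q_t$ lies in the span of its predecessors. Let $\xi_t=\langle\theta,e_t\rangle$. The vector $e_t$ is determined by the past. If it is nonzero, $\xi_t$ is conditionally standard normal under $Q$.

Write $\Pi=\sum_te_te_t^\top$ and $\xi=\Pi\theta$. Let $A=I+\lambda\Pi\Delta\Pi$ and $b=\Pi(m+\Delta\xi)$. For $|\lambda|s_1\le1/2$, the likelihood ratio $L_\lambda$ of the measurements with respect to $Q$ satisfies

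$$\log L_\lambda=-\tfrac12\log\det A-\tfrac12(\xi-\lambda\Pi m)^\top A^{-1}(\xi-\lambda\Pi m)+\tfrac12|\xi|^2 .$$

Substituting $\xi-\lambda\Pi m=A\xi-\lambda b$ gives $\log L_\lambda=\lambda S+r_\lambda$, where

$$S=\langle m,\xi\rangle+\tfrac12\big(\xi^\top\Delta\xi-\operatorname{tr}(\Pi\Delta)\big),$$

$$r_\lambda=\tfrac12\big(\lambda\operatorname{tr}(\Pi\Delta)-\log\det A\big)-\tfrac12\lambda^2b^\top A^{-1}b .$$

Let $U=|m+\Delta\xi|^2$. We have $\sum_t|\Delta e_t|^2\le\kappa_T+s_1^2\le\omega$. Since $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$,

$$-\lambda^2U\le r_\lambda\le\lambda^2\omega/2.\tag{1}$$

*Exponential moments.* Define $M_t=m+\sum_{i\le t}\xi_i\Delta e_i$ and $a_t=\omega+\sum_{i\le t}|\Delta e_i|^2\in[\omega,2\omega]$. A one-dimensional Gaussian integral, followed by Cauchy–Schwarz, gives

$$\mathbb E_Q\big[e^{|M_t|^2/(2a_t)}\mid\text{past}\big]=\sqrt{\frac{a_t}{a_{t-1}}}\exp\Big(\frac{|M_{t-1}|^2}{2a_t}+\frac{\langle M_{t-1},\Delta e_t\rangle^2}{2a_ta_{t-1}}\Big)\le\sqrt{\frac{a_t}{a_{t-1}}}\;e^{|M_{t-1}|^2/(2a_{t-1})}.$$

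So $a_t^{-1/2}e^{|M_t|^2/(2a_t)}$ is a supermartingale. As $|M_{T+1}|^2=U$ and $|m|^2\le\omega$, we obtain $\mathbb E_Qe^{U/(4\omega)}\le\sqrt{2e}$.

Now take $\lambda=\pm1/(2\sqrt\omega)$, which satisfies $|\lambda|s_1\le1/2$. From (1) and $\mathbb E_QL_\lambda=1$ we get $\mathbb E_Qe^{\lambda S-U/(4\omega)}\le1$. Cauchy–Schwarz then gives $\mathbb E_Qe^{|S|/(4\sqrt\omega)}\le C$. One more application shows that

$$H=1+|S|/\sqrt\omega+U/\omega\qquad\text{satisfies}\qquad\mathbb E_Qe^{H/8}\le C .$$

*The expansion.* Let $\tau=|\lambda|\sqrt\omega\le1/32$. By (1), $|r_\lambda|\le\tau^2H$ and $|\log L_\lambda|\le\tau H$. Using $|e^x-1-x|\le x^2e^{|x|}$, we find

$$|L_\lambda-1-\lambda S|\le\tau^2\big(H+H^2e^{H/32}\big).$$

The right side has $L^2(Q)$ norm at most $C\tau^2$. Since $V_\lambda(\pi)=\mathbb E_Q[ZL_\lambda]$, the lemma follows from Cauchy–Schwarz with $\beta=\mathbb E_Q[ZS]$. $\blacksquare$

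*Proof of Theorem 5.* The argument is a quantitative form of the envelope theorem (see Milgrom and Segal, 2002). Let $\mathcal E=\mathcal E_Q(\pi)$. Since $V_0(\pi)\ge0$ and $V_0^*\le\mathbb E_QF(\theta)\le w$, we have $\mathcal E\le w$.

For $0<\lambda\le1/(32\sqrt\omega)$ we have $\lambda\rho\le1/4$. Lemmas 10 and 11 give

$$V_0(\pi)-\lambda\beta-Cw\lambda^2\omega\le V_{-\lambda}(\pi)\le V^*_{-\lambda}\le V_0^*+Cw\lambda\rho .$$

Hence $-\beta\le\mathcal E/\lambda+Cw\rho+Cw\lambda\omega$. Take $\lambda=\sqrt{\mathcal E/w}/(32\sqrt\omega)$, or let $\lambda\downarrow0$ if $\mathcal E=0$. This yields $-\beta\le C\sqrt{w\omega\mathcal E}+Cw\rho$.

By hypothesis, $\omega\le\rho^2+\kappa_T\le2^{-10}$, so both lemmas apply at $\lambda=1$. Therefore

$$\mathcal E_P(\pi)=V_1^*-V_1(\pi)\le\mathcal E+Cw\rho-\beta+Cw\omega .$$

To finish, use $\omega\le\rho+\kappa_T$ and $\sqrt{w\omega\mathcal E}\le w\rho+\sqrt{w\kappa_T\mathcal E}$. $\blacksquare$

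## Appendix C. Proofs for Theorem 7 and Theorem 8

We first show that ordinary noisy BO can encode problems in which information comes in indivisible bundles. Both lower bounds are then proved for such problems.

### C.1 Encoding Bundles in a Gaussian Process

A *bundle problem* has a latent vector $\theta$, which is standard normal under $Q$, and three ingredients:

- a finite set $\mathcal A$ of actions, with rewards linear in $\theta$;
- finitely many *public* linear functionals of $\theta$;
- finitely many *bundles* $Y_h\in\mathbb R^D$, each linear in $\theta$.

An *$M$-bundle strategy* sees the public functionals, adaptively opens at most $M$ bundles, and chooses an action. Let $(P_z)$ be a family of Gaussian laws of $\theta$, each with $\rho\le1/4$. Let $\bar P$ be a mixture of them.

**Lemma 12.** *Let $r>D$, $T'<(M+1)(r-D+1)$ and $\delta>0$. There is a BO problem on a finite domain $\mathfrak X\supseteq\mathcal A$ in which $f$ equals the reward on $\mathcal A$. Its latent vector consists of $\theta$ and further coordinates that are independent standard normals under all the models. It has these properties.*

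*(a) $\hat\mu$ is zero on $\mathcal A$ and negative elsewhere, and $|w-2\mathbb E_Q\max_{\mathcal A}f|\le\delta$. Under $Q$ and every $P_z$, $\mathbb E[\max_{\mathfrak X}f-\max_{\mathcal A}f]\le\delta$.*

*(b) One evaluation reads a public functional, and $r$ evaluations read a bundle. The reading errors are centered Gaussians, with standard deviation at most $\delta$ in each coordinate.*

*(c) For every policy with $T'$ evaluations, some $M$-bundle strategy has expected reward at least $\mathbb E_{\bar P}f(\hat x)-\delta$ under $\bar P$.*

*Proof.* We use a Gaussian version of ramp secret sharing (Shamir, 1979; Blakley and Meadows, 1984). For each bundle, take new standard normal variables $\zeta_{h,i}$ and form the polynomial

$$p_h(t)=\Lambda\sum_{i=1}^{r-D}\zeta_{h,i}t^{i-1}+\sum_{i=1}^DY_{h,i}\,t^{r-D+i-1}.$$

Call $p_h(1),\dots,p_h(r)$ its *shares*. Add to $\mathcal A$ one input, called a *probe*, for each share and each public functional. At a probe with content $v$, set $f=-\Gamma+Av$. Let the noise variance be $\Lambda^2$. We choose $\Lambda$, then $A$, then $\Gamma$, each sufficiently large.

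An evaluation at a probe reveals its content with standard error $\Lambda/A$. The $r$ shares determine $Y_h$ by polynomial interpolation, which is a linear operation. So (b) holds for large $A$.

Part (a) holds for large $\Gamma$, uniformly in $z$, because the laws $P_z$ have bounded means and covariances. For the same reason, replacing any recommended probe by a fixed action costs at most $\delta/2$ in expectation. For (c), we may thus assume that the policy recommends an action. We may also give it the exact content of each probe it evaluates, since it can add the noise itself.

The strategy simulates this policy as follows.

- It answers public probes truthfully, and repeats its answers to repeated probes.
- It answers evaluations in $\mathcal A$ with independent $\mathcal N(0,\Lambda^2)$ noise.
- It samples the first $r-D$ distinct requested shares of a bundle as if $Y_h=0$.
- At the next distinct share, it opens the bundle. From then on it uses the unique polynomial whose top coefficients are $Y_h$ and which agrees with the earlier answers.

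Opening a bundle takes $r-D+1$ evaluations, so at most $M$ bundles are opened.

Condition on $\theta$, and compare the real and simulated laws of each answer given the previous answers. They differ only in the second and third cases. In those cases both laws are Gaussian with the same variance, and this variance is at least $c'\Lambda^2$. For shares, this is because any $r-D$ rows of the Vandermonde matrix multiplying $\zeta_h$ are linearly independent. The two means differ by at most $C'|\theta|$. Here $c'$ and $C'$ depend only on $r$ and the bundle problem.

By the chain rule for KL divergence and Pinsker's inequality, the two transcripts are within total variation $O(\sqrt{T'}\,|\theta|/\Lambda)$. Rewards are $O(|\theta|)$. So the expected rewards differ by $O(\sqrt{T'}\,\mathbb E_{\bar P}|\theta|^2/\Lambda)$, uniformly over policies. This is at most $\delta/2$ for large $\Lambda$. $\blacksquare$

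### C.2 Theorem 7: The Minimax Excess Regret

*Upper bound.* If $\bar m+\bar s_1+\sum_{j\le T}\bar s_j^2\le2^{-10}$, apply Theorem 5 to $\pi_Q$. Otherwise recommend $x_0$. Its excess regret is at most $\mathbb E_PF(\theta)\le2w$ by Lemma 9(a).

*Lower bound.* We give three bundle problems. In each, we exhibit a rule that knows $z$ and earns more under $\bar P$ than every strategy that does not.

Each rule can be run with $T$ evaluations by Lemma 12(b). Its decisions are signs of quantities that are almost surely nonzero. By dominated convergence, its average reward with noisy readings tends to its reward with exact readings as $\delta\to0$. By Lemma 12(c), for small $\delta$ every BO policy then has excess regret at least half the gap under some $P_z$. In each problem $0<\mathbb E_Q\max_{\mathcal A}f\le4$, so $0<w\le9$. Terms that equal zero need no construction.

*The mean.* The latent variable is a scalar $g$, and the two actions have rewards $\pm g$. There are no bundles or public functionals. Under $P_z$, let $g\sim\mathcal N(z\bar m,1)$, with $z$ uniform on $\{\pm1\}$. Every strategy earns $0$, while choosing the sign $z$ earns $\bar m$.

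*The largest singular value.* The latent vector is $(g,u)$, the coordinate $u$ is public, and the rewards are $\pm g$. Under $P_z$, let $m=0$ and

$$\Delta=\frac{\bar s_1}{2}\begin{pmatrix}1&z\\z&1\end{pmatrix},\qquad z\text{ uniform on }\{\pm1\}.$$

This matrix has rank one and norm $\bar s_1$. Under $\bar P$, the pairs $(g,u)$ and $(-g,u)$ have the same law, so every strategy earns $0$. Choosing the sign of $zu$ earns $(\bar s_1/2)\sqrt{2/\pi}/\sqrt{1+\bar s_1/2}\ge\bar s_1/3$.

*The sum of squares.* Let $n=\lfloor(T-1)/4\rfloor$ and $\epsilon_i=\bar s_{2i}/2$ for $i\le n$. Since $T\le4(n+1)$,

$$\sum_{j\le T}\bar s_j^2\le4\sum_{j\le n+1}\bar s_j^2\le4\bar s_1^2+8\sum_{i\le n}\bar s_{2i}^2\le\bar s_1+32|\epsilon|^2 .$$

So it remains to produce a gap of $c\min\{1,|\epsilon|^2\}$ when $|\epsilon|>0$. Put $c_i=\epsilon_i/|\epsilon|$.

The latent variables are $g\in\mathbb R$, $u,v\in\mathbb R^n$, and $G_a\in\mathbb R^n$ for each $a\in\{\pm1\}^n$. Under $P_z$, let $v_i=W_i+z\epsilon_iu_i$, where $g,u,W$ and the $G_a$ are independent standard normals. Let $z$ be uniform on $[-1,1]$. Then $\Delta$ consists of $2\times2$ blocks, and the $i$-th has norm at most $\epsilon_i+\epsilon_i^2\le\bar s_{2i}$. Hence $s_j\le\bar s_j$ for all $j$.

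The vector $u$ is public. Bundle $a$ contains $G_a$ and $y_a=g+\sum_ic_ia_iv_i$. An action $(a,b,\iota)\in\{\pm1\}^n\times\{\pm1\}^n\times\{\pm1\}$ has reward

$$\sum_ic_i^2a_iu_i+\frac{\langle b,G_a\rangle}{n}+\iota g .$$

The expected maximum is at most $2\sqrt{2/\pi}+\sqrt{2\log4}<4$. We apply Lemma 12 with $D=n+1$, $r=T-n$, $T'=T$ and $M=1$. This is allowed because $T>4n$.

A rule that knows $z$ reads $u$ and opens the bundle $a=\operatorname{sign}(u)$. It chooses $b=\operatorname{sign}(G_a)$, and takes $\iota$ to be the sign of $y_a-z\sum_ic_i\epsilon_ia_iu_i$. It earns

$$V=2\sqrt{2/\pi}+1/\sqrt\pi .$$

Now consider any one-bundle strategy. We may assume that it opens a bundle $a'=a'(u)$. Put

$$\bar u=\sum_ic_i^2|u_i|,\qquad \ell=\bar u-\sum_ic_i^2a_i'u_i\ge0,\qquad N=\|G_{a'}\|_1/n .$$

If the final action has $a=a'$, its first two terms have conditional mean at most $\bar u-\ell+N$. Otherwise their conditional mean is at most $\bar u$. In both cases it is at most $\bar u+N-\min\{\ell,N\}$.

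For the third term, condition on $u$. The vector $G_{a'}$ is independent of $(g,y_{a'})$. Moreover $y_{a'}=g+W'+z\beta$, where $W'$ is an independent standard normal and $\beta=|\epsilon|(\bar u-\ell)$. The density $p$ of $y_{a'}$ is even and log-concave. Gaussian integration by parts gives $\mathbb E[g\mid y_{a'}=y]\,p(y)=-p'(y)$. So the third term has mean at most

$$\int|p'|=2p(0)=\pi^{-1/2}\,\mathbb E_ze^{-z^2\beta^2/4}.$$

The strategy therefore falls short of $V$ by at least

$$\mathbb E\min\{\ell,N\}+\pi^{-1/2}\,\mathbb E\big[1-e^{-z^2\beta^2/4}\big].$$

The variables $\bar u$ and $N$ are independent, with mean $\sqrt{2/\pi}$ and second moment at most $1$. By the Paley–Zygmund inequality, both are at least $1/3$ with probability at least $1/25$. On this event, either $\min\{\ell,N\}\ge1/6$ or $\beta\ge|\epsilon|/6$. As $z$ is independent of $(u,N)$, the shortfall is at least $c\min\{1,|\epsilon|^2\}$.

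Taking the largest of the three gaps proves the theorem. $\blacksquare$

### C.3 Theorem 8: Failure under Small Relative Error

Fix $\eta\in(0,1/4)$, and set

$$B=\lceil1/\eta\rceil,\quad M=2KB,\quad L=\lceil2^{2K/\eta}/\eta\rceil,\quad\tau^2=\eta/(LB),\quad c_*=\sqrt{2/\pi}.$$

*Trees and rewards.* There are $L$ trees, each with $B$ stages. In tree $\ell$, a node at stage $j$ is a sequence $\nu=(a_1,\dots,a_{j-1})$ with $a_i\in\{\pm1\}^{D_{\ell,i}}$. It carries a standard normal vector $G_\nu\in\mathbb R^{D_{\ell,j}}$. Let $N_{\ell,j}$ be the number of these nodes, which depends only on $D_{\ell,1},\dots,D_{\ell,j-1}$.

Leaving $\nu$ by the edge $a_j$ yields the *increment* $\langle a_j,G_\nu\rangle/D_{\ell,j}$. An action is a path $(a_1,\dots,a_B)$ in each tree. Its reward is the average of its $LB$ increments.

We choose the dimensions one tree at a time. Given the earlier trees, let

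$$J_\ell=1+\sum_{\ell'<\ell}\sum_jN_{\ell',j}D_{\ell',j},\qquad\alpha_\ell^2=\frac{\eta^3}{9LBJ_\ell}.$$

Then choose $D_{\ell,1},\dots,D_{\ell,B}$ in turn, so large that

$$\tau^2\alpha_\ell^2\eta^2D_{\ell,j}\ge J_\ell\qquad\text{and}\qquad LBN_{\ell,j}\sqrt{(M+1)/D_{\ell,j}}\le\eta.\tag{2}$$

Let $\Omega_{\ell,j}$ be the maximum of $\big|\|G_\nu\|_1/D_{\ell,j}-c_*\big|$ over the nodes of tree $\ell$ at stage $j$. By (2), $\mathbb E\Omega_{\ell,j}\le N_{\ell,j}/\sqrt{D_{\ell,j}}\le\eta$. Every increment at that stage has absolute value at most $c_*+\Omega_{\ell,j}$. Following the signs of the $G_\nu$ earns $c_*$ in expectation. Hence

$$c_*\le\mathbb E\max_{\mathcal A}f\le\mathbb E\max_{\mathcal A}|f|\le c_*+\eta.\tag{3}$$

*Bundles.* For each node $\nu$ and each node $\nu'$ in a later tree, introduce a matrix $U_{\nu,\nu'}$ of size $\dim G_\nu\times\dim G_{\nu'}$. Under $Q$, all entries of the $G$'s and $U$'s are independent standard normals.

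A bundle $h=(h^1,\dots,h^L)$ specifies one node in each tree, all at the same stage $j$. Let $(h_i^{\ell},a_i^{\ell})$ be the node and edge at stage $i<j$ on the path to $h^\ell$. The bundle contains the vectors

$$Y_\ell(h)=G_{h^\ell}+\tau\sum_{\ell'>\ell}\sum_{i<j}\frac{U_{h^\ell,h_i^{\ell'}}\,a_i^{\ell'}}{\sqrt{D_{\ell',i}}},\qquad\ell=1,\dots,L.\tag{4}$$

We pad all bundles with zeros to a common dimension $D$. There are no public functionals.

*Ground truths.* The parameter $z$ consists of a vector $z_{\nu,\ell',i}\in\mathbb R^{\dim G_\nu}$ for each node $\nu$, each later tree $\ell'$ and each stage $i$. Under $P_z$, for $\nu'$ at stage $i$ of tree $\ell'$,

$$U_{\nu,\nu'}=W_{\nu,\nu'}+\alpha_{\ell'}\,z_{\nu,\ell',i}\,G_{\nu'}^\top,\tag{5}$$

where the $G$'s and $W$'s are independent standard normals. In particular, (3) holds under every $P_z$.

Equation (5) says that $(G,U)=(I+E)(G,W)$ for a linear map $E$ with

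$$\|E\|^2=\max_{\ell',i}\ \alpha_{\ell'}^2\sum_\nu|z_{\nu,\ell',i}|^2 .$$

Draw $z$ with independent standard normal entries. Then $\mathbb E\|E\|^2\le\eta^3/9$. Call $z$ *good* if $\|E\|\le\eta/3$, which has probability at least $1-\eta$. For good $z$, we have $\|\Delta\|\le2\|E\|+\|E\|^2\le\eta$. Let $\mathcal P$ consist of the $P_z$ with $z$ good, and let $\bar P$ be the mixture conditioned on goodness.

**Lemma 13.** *Under $Q$, some $B$-bundle strategy earns at least $c_*-\eta$.*

*Proof.* At each stage, open the bundle $h$ at the current nodes. In tree $\ell$, follow the edge $\operatorname{sign}Y_\ell(h)$.

Fix $\ell$ and $j$. Condition on all variables $G_\nu$ and $U_{\nu,\cdot}$ with $\nu$ in a later tree, or at an earlier stage of tree $\ell$. These determine the current node of tree $\ell$ and the paths in the later trees. By (4), $Y_\ell(h)$ is then the standard normal vector $G_{h^\ell}$ plus independent isotropic Gaussian noise. The noise has variance at most $\tau^2LB=\eta$ per coordinate. So the increment has mean at least $c_*/\sqrt{1+\eta}\ge c_*-\eta$. $\blacksquare$

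**Lemma 14.** *Under $\bar P$, every $M$-bundle strategy earns at most $11\eta$.*

*Proof.* We first work with unconditioned Gaussian $z$. Let $\nu_j^\ell$ and $r_{\ell,j}$ be the nodes and increments of the chosen action. Let $S_{\ell,j}$ be the set of opened bundles $h$ with $h^\ell=\nu_j^\ell$. A *witness* for $(\ell,j)$ is a pair $(\ell',i)$ such that

$$\ell'>\ell,\qquad i<j,\qquad r_{\ell',i}>\eta,\qquad S_{\ell',j}=S_{\ell,j}.$$

We show that few large increments lack a witness, and that increments with a witness have small mean.

*Pairs without a witness.* Call $(\ell,j)$ *exceptional* if it has no witness and $r_{\ell,j}>\eta$. At most $L\le\eta LB$ pairs are the first in their tree to have an increment above $\eta$.

Consider the other exceptional pairs at a given stage $j$. Each has an earlier increment above $\eta$ in its own tree. Their sets $S_{\ell,j}$ are therefore distinct, because equality for $\ell<\ell'$ would give $(\ell,j)$ a witness. So there are at most $2^{M_j}$ of them, where $M_j$ is the number of bundles opened at stage $j$.

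At most $\eta B$ stages have $M_j>2K/\eta$, and these stages contain at most $\eta LB$ pairs. The remaining stages contribute at most $B2^{2K/\eta}\le\eta LB$ pairs. In total, there are at most $3\eta LB$ exceptional pairs.

A pair without a witness satisfies $r_{\ell,j}\le\eta+\mathbf 1\{\text{exceptional}\}+\Omega_{\ell,j}$. Hence these pairs contribute at most $5\eta$ to the expected reward.

*Pairs with a witness.* Fix $(\ell,j)$, a node $\nu$ at that stage, and a pair $(\ell',i)$ with $\ell'>\ell$ and $i<j$. Let $\mathcal B$ be the event that $\nu_j^\ell=\nu$ and that $(\ell',i)$ is the lexicographically first witness for $(\ell,j)$.

Condition on all the variables $G,W,z$ except $G_\nu$ and $z'=z_{\nu,\ell',i}$. By (4) and (5), a bundle $h$ depends on these two vectors in one of three ways.

- If $h^\ell=\nu$, it depends on them only through $G_\nu+\lambda_hz'$. Here $\lambda_h$ is $\tau\alpha_{\ell'}\sqrt{D_{\ell',i}}$ times the $i$-th increment on the path to $h^{\ell'}$. This number is determined by $h$ and the conditioning.
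- If $h^\ell$ lies below the edge $a$ leaving $\nu$, it depends on them only through the scalar $\langle G_\nu,a\rangle$.
- Otherwise, it does not depend on them.

Consider an observer who knows the conditioned variables and is shown these vectors and scalars as bundles are opened. Halt the run just before any opening that would violate the following condition: all opened bundles with $h^\ell=\nu$ have the same $\lambda_h$, and $\lambda_h^2\ge D_{\ell,j}$. Let $\mathcal F$ be the observer's final information.

On $\mathcal B$ the run is not halted. Indeed, every opened bundle with $h^\ell=\nu$ belongs to $S_{\ell,j}=S_{\ell',j}$. It therefore has $\lambda_h=\tau\alpha_{\ell'}\sqrt{D_{\ell',i}}\,r_{\ell',i}$, and (2) gives $\lambda_h^2\ge J_{\ell'}\ge D_{\ell,j}$. The event $\mathcal B$ is determined by the run and by the $G$'s of trees later than $\ell$. So $\mathcal B\in\mathcal F$, and on $\mathcal B$ the chosen action is $\mathcal F$-measurable.

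The observer has seen at most one vector $G_\nu+\lambda z'$, with $\lambda^2\ge D_{\ell,j}$, and at most $M$ scalar functionals of $G_\nu$. Conditioning on the vector lowers the trace of the covariance of $G_\nu$ by $D_{\ell,j}/(1+\lambda^2)\le1$. Each scalar lowers it by at most $1$ more. The law of total variance gives

$$\mathbb E\big|\mathbb E[G_\nu\mid\mathcal F]\big|^2\le M+1 .$$

By Cauchy–Schwarz, $\mathbb E[r_{\ell,j}\mathbf 1_{\mathcal B}]\le\sqrt{(M+1)/D_{\ell,j}}$. Sum over the $N_{\ell,j}$ nodes and the at most $LB$ witnesses. By (2), the sum is at most $\eta$. So pairs with a witness contribute at most $\eta$ to the expected reward.

*Conditioning on good $z$.* We have bounded the unconditioned expected reward by $6\eta$. The $G$'s are independent of $z$. By (3), the contribution of bad $z$ therefore has absolute value at most $2\eta$. The expected reward under $\bar P$ is thus at most $8\eta/(1-\eta)\le11\eta$. $\blacksquare$

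*Proof of Theorem 8.* Apply Lemma 12 with $r=2D$, $T=Br$ and $T'=KT$. This is allowed because $T'=MD<(M+1)(D+1)$. The decisions in Lemma 13 are signs of almost surely nonzero quantities. By dominated convergence, we can take $\delta\le\eta$ so small that this strategy, run with $T$ noisy evaluations, earns at least $c_*-2\eta$ under $Q$.

For good $z$, the mean and noise variance are correct and $\|\Delta\|\le\eta$. By (3) and Lemma 12(a), $\mathbb E_{P_z}\max_{\mathfrak X}f$ lies in $[c_*,c_*+2\eta]$, and $w\le3$. Since $\mathbb E_{P_z}f(x_0)=0$, making no evaluation has regret at most $c_*+2\eta$.

Lemma 10 gives $V^*_{P_z}\ge V^*_Q-C\eta\ge c_*-C\eta$. So the Bayes-optimal regret under $P_z$ is at most $C\eta$.

By Lemmas 12(c) and 14, every policy with $KT$ evaluations has $\mathbb E_{\bar P}f(\hat x)\le12\eta$. Its regret is therefore at least $c_*-12\eta$ under some $P_z\in\mathcal P$.

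Finally, divide all function values and the noise by $c_*$, and take $\eta$ to be a sufficiently small universal multiple of $\epsilon$. $\blacksquare$
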